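\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\al}{\alpha}
\newcommand{\be}{\beta}
\newcommand{\ga}{\gamma}
\newcommand{\de}{\delta}
\newcommand{\ep}{\varepsilon}
\newcommand{\la}{\lambda}
\newcommand{\La}{\Lambda}
\newcommand{\si}{\sigma}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\bt}{\boxtimes}
\newcommand{\SBG}{S_{\mathrm{BG}}}
\renewcommand\leq\leqslant
\renewcommand\geq\geqslant

\begin{document}
\title[Generalized independence and its entropies]{Characterization theorems for\\ generalized independence and its entropies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Generalized entropies are meant for correlated systems, yet their composability is usually tested on independent ones. We classify the rules that could replace independence, by which we mean the continuous, commutative and associative ways of coupling two finite probability distributions that do not depend on the labels of the states. They are the superstatistical rules, in which all systems are Gibbs states at one common random temperature, together with an explicit family of limits of these. Neither energy nor temperature appears in the hypotheses.

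We deduce that if a trace-form entropy with a continuous, strictly concave generator is composable under any of these rules, then the rule is ordinary independence and the entropy is that of Tsallis, up to normalization. We also determine all the symmetric, continuous, expansible and strictly quasiconcave entropies whose maximum over the couplings of two systems depends only on the two individual entropies. Up to a change of scale, they are the temperature-weighted averages of the Boltzmann--Gibbs entropy over a superstatistics.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Since the work of R\'enyi~\cite{Renyi} and Tsallis~\cite{Ts88}, many functions of a probability distribution $p=(p_1,\dots,p_W)$ have been proposed as substitutes for the Boltzmann--Gibbs entropy $\SBG(p):=-\sum_i p_i\ln p_i$. They normally keep the first three Shannon--Khinchin axioms: they are continuous, expansible (that is, unaffected by states of zero probability) and maximal at the uniform distribution~$u_W$. In place of the fourth axiom, Tempesta~\cite{Te} requires that they be \emph{composable}, meaning that
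\[
S(p\otimes p')=\Phi(S(p),S(p'))
\]
for some function~$\Phi$. Enciso and Tempesta~\cite{ET} studied this condition for the entropies
\begin{equation}\label{gh}
S(p)=g\bigg(\sum_{i=1}^W h(p_i)\bigg)\,,\qquad h(0)=0\,,
\end{equation}
which are said to be of trace form when $g$ is the identity. Under differentiability assumptions, they proved that the only composable ones are the functions of a Tsallis entropy
\[
S_q(p):=\sum_{i=1}^W f_q(p_i)\,,\qquad f_q(y):=\frac{y-y^q}{q-1}\,,\qquad f_1(y):=-y\ln y\,.
\]
For unbounded entropies, continuity of~$h$ has recently been shown to suffice~\cite{BB}. Outside the class~\eqref{gh}, the additive entropies that are monotone under majorization are known to be mixtures of R\'enyi entropies~\cite{MPST1,RHT}.

These results take for granted that the state of a compound system is $p\otimes p'$, and there are two reasons to question this. First, generalized entropies are intended for correlated systems. Tsallis~\cite{Ts04} has stressed that additivity only makes sense once one says how systems are composed, and has raised the problem of finding joint distributions for which $S_q$ is additive. Second, the distributions obtained by maximizing a generalized entropy subject to separate constraints on two subsystems are typically not products~\cite{PGLD}.

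The problem that we solve in this paper is to find everything that can take the place of the tensor product. We keep only the formal properties of the combination of systems, among them the commutativity and associativity that are invoked in~\cite{ET} to motivate group laws for~$\Phi$. Let $\cP(X)$ be the simplex of probability distributions on a finite set~$X$, and put $\cP_W:=\cP(\{1,\dots,W\})$. A \emph{composition rule} assigns to all $p\in\cP(X)$ and $p'\in\cP(X')$ a distribution $p\bt p'\in\cP(X\times X')$ in such a way that:
\begin{itemize}
\item[(R1)] The marginals of $p\bt p'$ are $p$ and $p'$.
\item[(R2)] Labels are irrelevant: $(\pi_*p)\bt(\pi'_*p')=(\pi\times\pi')_*(p\bt p')$ for all bijections $\pi:X\to Y$ and $\pi':X'\to Y'$.
\item[(R3)] The operation $\bt$ is commutative and associative, under the usual identifications of Cartesian products.
\item[(R4)] The map $(p,p')\mapsto p\bt p'$ is continuous on $\cP(X)\times\cP(X')$.
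\end{itemize}
We do not assume that $p\bt p'$ is bilinear, or that $(p\bt p')_{ij}$ is a function of $p_i$ and~$p'_j$.

Nontrivial examples come from the superstatistics of Beck and Cohen~\cite{BC}. Given an energy function $E:X\to(-\infty,\infty]$ that is not identically infinite, let
\[
\ga(E)_i:=\frac{e^{-E_i}}{\sum_j e^{-E_j}}
\]
be its Gibbs state. Fix a probability measure $\mu$ on $(0,\infty)$. We will see that every distribution can be written as
\begin{equation}\label{Ep}
p=\int\ga(\be E^p)\,d\mu(\be)
\end{equation}
for an energy function $E^p$ that is unique up to an additive constant. Adding the energies of two systems, we obtain the \emph{superstatistical rule}
\[
p\bt_\mu p':=\int\ga(\be E^p)\otimes\ga(\be E^{p'})\,d\mu(\be)\,.
\]
It is the tensor product when $\mu$ is a point mass.

To obtain all the rules one must allow some temperatures to be infinitely lower than others. A \emph{temperature profile} consists of an open set $U\subset(0,1)$, possibly empty, whose connected components we call \emph{layers}, and a function $\be:U\to(0,\infty)$ that is nonincreasing on each layer. Two profiles are \emph{equivalent} if they have the same layers and their functions~$\be$ agree almost everywhere up to a constant factor on each layer. We write $s\ll t$ when $s<t$ and no layer contains both points. An \emph{equilibrium family} is a measurable map $t\mapsto\theta^t\in\cP(X)$, defined on a subset of $(0,1)$ of full measure, such that for all $s,t$ in this subset:
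\begin{itemize}
\item[(E1)] If $s$ and $t$ lie in the same layer, then $\theta^s_i$ is proportional to $(\theta^t_i)^{\be(s)/\be(t)}$.
\item[(E2)] If $s\ll t$, then $\theta^s$ is supported on the most probable states of~$\theta^t$.
\end{itemize}
Thus on each layer $\theta^t$ is the Gibbs state of some energy function at inverse temperature~$\be(t)$, and the colder layers only see its ground states. The superstatistical rules correspond to $U=(0,1)$, with $\mu$ the law of the function~$\be$. Our main result is the following.

\begin{theorem}\label{T.rules}
Given a temperature profile, every distribution $p$ is the mean $\int_0^1\theta_p^t\,dt$ of an equilibrium family~$\theta_p$, unique up to null sets, and
\begin{equation}\label{rule}
p\bt p':=\int_0^1\theta^t_p\otimes\theta^t_{p'}\,dt
\end{equation}
satisfies {\rm(R1)--(R4)}. Conversely, every composition rule is of the form~\eqref{rule} for a profile that is unique up to equivalence. Furthermore:
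\begin{enumerate}
\item[(i)] Every composition rule is a pointwise limit of superstatistical rules.
\item[(ii)] A composition rule is superstatistical if and only if $(p\bt p')_{ik}>(p\bt p')_{jk}$ whenever $p_i>p_j$ and $p'_k>0$. In this case $\mu$ is unique up to a dilation.
\end{enumerate}
\end{theorem}

The axioms mention neither energy nor temperature, and contain no monotonicity condition. Nevertheless, the only source of correlation that they allow is a shared fluctuating temperature. A simple rule that is not superstatistical is obtained with $U=\emptyset$. If $p_1\geq\dots\geq p_W\geq p_{W+1}:=0$, one divides $(0,1)$ into consecutive intervals of lengths $k(p_k-p_{k+1})$, and on the $k$th of them $\theta_p^t$ is uniform on $\{1,\dots,k\}$.

Let us now say that an entropy is \emph{composable under}~$\bt$ if there is a function $\Phi$, on which we impose no regularity, such that
\[
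S(p\bt p')=\Phi(S(p),S(p'))
\]
for all $p$ and~$p'$. With infinitely many rules at hand, one might hope that other trace-form entropies become composable, or that $S_q$ becomes additive. Our second result shows that this never happens. When $h$ is strictly concave, the independence that is assumed in~\cite{ET} is in fact a consequence of composability.

\begin{theorem}\label{T.trace}
Let $\bt$ be a composition rule and let $S$ be of the form~\eqref{gh}, with $g$ strictly monotone and $h$ continuous and strictly concave on $[0,1]$. Then $S$ is composable under~$\bt$ if and only if $\bt$ is the tensor product and
\[
h(y)=ay+c\,f_q(y)
\]
for some constants $a\in\RR$ and $c,q>0$.
\end{theorem}

In particular, no composition rule makes $S_q$ additive when $q>0$ and $q\neq1$. In the examples of~\cite{Ts04} the composition of two fair coins is not uniform, so (R2) fails; the theorem shows that one of the axioms has to fail. It says nothing about asymptotic extensivity along one particular sequence of systems, as studied in~\cite{TGS}.

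New entropies do appear outside the class~\eqref{gh}. Let $\Pi(p,p')$ be the set of distributions with marginals $p$ and~$p'$. According to the maximum entropy principle, the state of the compound system is the maximizer of $S$ on this set, so the form of composability that agrees with this principle is
\begin{equation}\label{maxent}
\max_{r\in\Pi(p,p')}S(r)=\Phi(S(p),S(p'))\,.
\end{equation}
No composition rule is prescribed here. For a probability measure $\mu$ on $(0,\infty)$ with $\int\be^{-1}d\mu=1$, and with $E^p$ as in~\eqref{Ep}, define
\[
S_\mu(p):=\int\frac1\be\,\SBG\big(\ga(\be E^p)\big)\,d\mu(\be)\,.
\]
We call $S$ \emph{symmetric} if it is invariant under relabelings, and \emph{strictly quasiconcave} if $S((1-s)p+sp')>\min\{S(p),S(p')\}$ for all distinct $p,p'$ in the same simplex and all $0<s<1$. The latter property makes constrained maximizers unique, and holds for any strictly increasing function of a strictly concave entropy.

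\begin{theorem}\label{T.maxent}
Let $S$ be symmetric, continuous, expansible and strictly quasiconcave. Then there is a function $\Phi$ such that~\eqref{maxent} holds for all $p,p'$ if and only if
\[
S=G\circ S_\mu\,,
\]
where $G:[0,\infty)\to\RR$ is continuous and strictly increasing and $\mu$ is a probability measure on $(0,\infty)$ with $\int\be^{-1}d\mu=1$. Every such pair $(G,\mu)$ occurs, and it is determined by~$S$. The maximum is attained at $p\bt_\mu p'$, and $\Phi(x,y)=G(G^{-1}(x)+G^{-1}(y))$.
\end{theorem}

The proof also shows that $S_\mu$ is strictly concave and that the superstatistical distribution~\eqref{Ep} maximizes $S_\mu$ at fixed mean energy. Theorem~\ref{T.maxent} can be compared with the theorem of Acz\'el, Forte and Ng~\cite{AFN}, by which a symmetric, continuous, expansible and subadditive entropy is a multiple of~$\SBG$ if equality holds for independent systems. When equality is only required for some coupling, the whole family $S_\mu$ appears.

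The closest precedent of Theorem~\ref{T.rules} that we know is the characterization of random coefficients logit by Sandomirskiy, Sung, Tamuz and Wincelberg~\cite{SSTW}. In our language, they show that a continuous, monotone assignment of distributions to energy functions is a mixture of Gibbs states if it yields the correct marginals when energies are added. There the energies (or more general outcomes) and the operation that combines them are given. Here they have to be constructed, and an additive real energy need not exist. The decomposition into layers is analogous to the ordinal sums in the theory of semigroups on an interval~\cite{MS}, and a link between scalar associative operations and mixtures goes back to Kimberling~\cite{Ki}. As for Theorem~\ref{T.maxent}, the Legendre transform of $S_\mu$ is an average of free energies, so it belongs to the class of monotone additive statistics characterized in~\cite{MPST2}. Trace-form entropies have been associated with the variant of superstatistics that averages unnormalized Boltzmann factors; see~\cite{HTG}. We will not use any of these results.

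The paper is organized as follows. In Section~\ref{S.lemmas} we attach a random environment to any composition rule, as in de Finetti's theorem. The key observation is that equally probable states remain equally probable in almost every environment. Since such ties can be produced with the intermediate value theorem, two-state systems act as thermometers and control the whole rule. Theorem~\ref{T.rules} is derived from this in Section~\ref{S.rules}, and Theorems~\ref{T.trace} and~\ref{T.maxent} are proved in Sections~\ref{S.trace} and~\ref{S.maxent}. Section~\ref{S.remarks} deals with quantum systems and with other composable entropies.

\section{Two lemmas on the structure of composition rules}
\label{S.lemmas}

Throughout this section $\bt$ is an arbitrary composition rule. By (R2) and~(R3), the distribution $p^1\bt\cdots\bt p^N$ does not depend on the order or the grouping of the factors. By~(R1), summing over the states of one factor amounts to deleting that factor. Relations between random variables are understood to hold almost surely.

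\begin{lemma}\label{L.env}
On a suitable probability space there are random vectors $\xi_p\in\cP_W$, one for each $W$ and each $p\in\cP_W$, with the following properties:
\begin{enumerate}
\item[(i)] $p^1\bt\cdots\bt p^N=\EE[\xi_{p^1}\otimes\cdots\otimes\xi_{p^N}]$ for all $N\geq1$ and all $p^1,\dots,p^N$.
\item[(ii)] The map $p\mapsto\xi_p$ is continuous from $\cP_W$ to $L^2$.
\item[(iii)] If $A$ and $B$ are two components of $\xi_{p^1}\otimes\cdots\otimes\xi_{p^N}$ and $\EE A=\EE B$, then $A=B$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Kolmogorov's extension theorem there are random variables $Y_{p,m}$, indexed by a distribution $p$ and an integer $m\geq1$, such that the joint law of finitely many of them is the composition of the corresponding distributions. Let $F_n(p,i)$ be the fraction of indices $m\leq n$ with $Y_{p,m}=i$. Expanding the square, we find for $n\leq n'$ that
\[
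\EE\big[(F_n(p,i)-F_{n'}(p,i))^2\big]=\Big(\frac1n-\frac1{n'}\Big)\big(p_i-(p\bt p)_{ii}\big)\,.
\]
Hence $F_n(p,i)$ has a limit $\xi_p(i)$ in~$L^2$, and $\xi_p$ is a probability vector.

The expectation of $\prod_k F_n(p^k,i_k)$ is an average over multi-indices $(m_1,\dots,m_N)$. Those with distinct entries contribute $(p^1\bt\cdots\bt p^N)_{i_1\dots i_N}$, and the proportion of the others tends to zero. This proves~(i). Item~(ii) follows from~(R4), because
\[
\EE\big[(\xi_p(i)-\xi_{p'}(i))^2\big]=(p\bt p)_{ii}-2(p\bt p')_{ii}+(p'\bt p')_{ii}\,.
\]

For~(iii), put $r:=p^1\bt\cdots\bt p^N$ and let $a,b$ be the states that correspond to $A,B$. As $r_a=r_b$, the transposition of $a$ and $b$ preserves~$r$. Applying (R2) in the first factor only, we get $(r\bt r)_{ak}=(r\bt r)_{bk}$ for every state~$k$. By~(i), the choices $k=a$ and $k=b$ give $\EE[(A-B)A]=\EE[(A-B)B]=0$. Therefore $\EE[(A-B)^2]=0$.
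\end{proof}

We next look at two-state systems. For $x\in[0,1]$ let us write
\[
\xi_{(x,1-x)}=(\phi_x,1-\phi_x)\,,\qquad \phi_x=\si(\la_x)\,,\qquad \si(\la):=\frac1{1+e^{-\la}}\,,
\]
where $\la_x$ takes values in $[-\infty,\infty]$. Since $\EE\phi_x=x$, we have $\phi_0=0$ and $\phi_1=1$. Lemma~\ref{L.env}(iii) shows that $\phi_{1/2}=\frac12$.

\begin{lemma}\label{L.two}
The following statements hold:
\begin{enumerate}
\item[(i)] If $A$ and $B$ are two components of $\xi_{p^1}\otimes\cdots\otimes\xi_{p^N}$, then $A=(A+B)\phi_x$ for some nonrandom $x\in[0,1]$.
\item[(ii)] $\la_{1-x}=-\la_x$, and $\la_x\leq\la_y$ whenever $x\leq y$.
\item[(iii)] The set $\cL:=\{\la_x:0\leq x\leq1\}$ is closed under almost sure limits and under multiplication by positive constants.
\end{enumerate}
\end{lemma}

\begin{proof}
The function $x\mapsto\EE[A(1-\phi_x)]-\EE[B\phi_x]$ is continuous, nonnegative at~$0$ and nonpositive at~$1$. At one of its zeros, Lemma~\ref{L.env}(iii) with the additional factor $(x,1-x)$ gives $A(1-\phi_x)=B\phi_x$, which is~(i). Taking $A=1-\phi_x$ and $B=\phi_x$ in~(i) and computing expectations, we obtain $1-\phi_x=\phi_{1-x}$.

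The main point in~(ii) is that $\phi_y\geq\frac12$ for $y\geq\frac12$. Let us call $y\in[\frac12,1]$ \emph{bad} if $\PP(\phi_y<\frac12)>0$, which forces $y>\frac12$, and consider the closed set
\[
K_y:=\big\{x\in[\tfrac12,1]:\ \phi_x=1\text{ on the event }\{\phi_y\neq\tfrac12\}\big\}\,.
\]
We claim that if $y$ is bad, then $K_y$ contains a point smaller than~$y$. Indeed,
\[
D(x):=\EE\big[\phi_y(1-\phi_x)^N\big]-\EE\big[(1-\phi_y)(1-\phi_x)^N\big]
\]
is continuous and $D(\frac12)=2^{-N}(2y-1)>0$. On the other hand,
\[
2^ND(y)=\EE\big[(2\phi_y-1)(2-2\phi_y)^N\big]\longrightarrow-\infty\qquad\text{as }N\to\infty\,,
\]
because the integrand is at most~$1$ and decreases to $-\infty$ where $\phi_y<\frac12$. So for large $N$ there is $x\in(\frac12,y)$ with $D(x)=0$. Lemma~\ref{L.env}(iii) then gives $(2\phi_y-1)(1-\phi_x)^N=0$, that is, $x\in K_y$.

Suppose now that $y$ is bad, and let $x:=\min K_y<y$. If $x$ were not bad, we would have $\phi_x\geq\phi_y$ both where $\phi_y\neq\frac12$ and where $\phi_y=\frac12$, contradicting $x<y$. So $x$ is bad, and $K_x$ contains a point smaller than~$x$. But $\{\phi_y\neq\frac12\}\subset\{\phi_x\neq\frac12\}$, so $K_x\subset K_y$. This contradicts the choice of~$x$, and therefore there are no bad points.

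It follows that each $2\phi_x-1$ is either almost surely nonnegative or almost surely nonpositive. By~(i), the same is true of every difference $A-B$. For $A=\phi_y(1-\phi_x)$ and $B=(1-\phi_y)\phi_x$ this difference is $\phi_y-\phi_x$, whose mean is $y-x$. This completes the proof of~(ii).

If $\la_{x_n}\to\la$ almost surely, then $x_n\to x:=\EE\si(\la)$, and $\la=\la_x$ by Lemma~\ref{L.env}(ii). Next, (i) with $A=\phi_x^N$ and $B=(1-\phi_x)^N$ shows that $N\la_x=\la_y$, where $y=\EE\si(N\la_x)$. This $y$ is a continuous function of $x$ that fixes $0$ and~$1$, so it takes every value in $[0,1]$. Hence $\cL$ is closed under multiplication and division by positive integers, and (iii) follows by taking limits.
\end{proof}

\section{Proof of Theorem~\ref{T.rules}}
\label{S.rules}

In the first three steps we fix a profile $(U,\be)$ and study the rule that it defines. In the fourth we show that there are no other rules.

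\subsubsection*{Step 1: An equilibrium family is determined by its mean}

Three properties follow directly from (E1) and~(E2). The tensor product of two equilibrium families is an equilibrium family. The support of $\theta^t$ is nondecreasing in~$t$. Finally, $\theta^t_i-\theta^t_j$ cannot take both signs: if $s<t$ and $\theta^s_i>\theta^s_j$, then $\theta_i^t\geq\theta_j^t$, whichever of (E1) and~(E2) applies.

We claim that any two equilibrium families $\theta,\eta$ on a set with $W$ elements, with means $p$ and~$p'$, satisfy
\begin{equation}\label{lip}
\int_0^1\|\theta^t-\eta^t\|_1\,dt\leq W\|p-p'\|_1\,.
\end{equation}
Restrict both to their common domain, and write $i\succ j$ if $\theta^t_i\eta^t_j>\theta^t_j\eta^t_i$ for some~$t$. In this case $\theta^t_i\eta^t_j\geq\theta^t_j\eta^t_i$ for all~$t$, by the third property applied to $\theta\otimes\eta$.

The relation $\succ$ has no cycles. To see this, suppose that there is one, choose a value of $t$ witnessing each of its relations, and let $t$ be the largest of them. As supports increase, both $\theta^t$ and $\eta^t$ are positive on all the states of the cycle. The ratio $\theta_i^t/\eta_i^t$ is then nonincreasing around the cycle and strictly decreases at one step, which is absurd.

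We can therefore number the states so that $i\succ j$ implies $i<j$. Then
\[
D_k(t):=\sum_{i\leq k}(\theta_i^t-\eta_i^t)=\sum_{i\leq k<j}(\theta^t_i\eta^t_j-\theta^t_j\eta^t_i)\geq0\,,
\]
and $\int_0^1 D_k\,dt=\sum_{i\leq k}(p_i-p'_i)\leq\frac12\|p-p'\|_1$. Since $|\theta_k^t-\eta_k^t|\leq D_k(t)+D_{k-1}(t)$, the estimate~\eqref{lip} follows.

\subsubsection*{Step 2: Construction of the rule}

To prove that $\theta_p$ exists we can assume that $p\in\cP_W$ has full support, since equilibrium families can be extended by zero. Given a measurable function $b:(0,1)\to(0,\infty)$, consider
\[
F(E):=\langle E,p\rangle+\int_0^1\frac1{b(t)}\ln\bigg(\frac1W\sum_{i=1}^We^{-b(t)E_i}\bigg)\,dt\,,\qquad E\in\RR^W\,.
\]
The integrand lies between $-\max E$ and $-\min E$. The function $F$ is convex, invariant under the addition of constants to~$E$, and differentiable with gradient $p-\int_0^1\ga(b(t)E)\,dt$. If $E$ is not constant, then $F(cE)/c\to\langle E,p\rangle-\min E>0$ as $c\to\infty$. Hence $F$ attains its minimum, and at a minimizer $p=\int_0^1\ga(b(t)E)\,dt$.

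For $t\in U$ let $\psi(t)$ be the midpoint of the layer of~$t$. For $t\notin U$ put $\psi(t):=t$ and $\be(t):=1$. Then $\psi$ is nondecreasing and constant on each layer, and $\psi(s)<\psi(t)$ when $s\ll t$. Let us apply the previous paragraph to
\[
b=\be_n:=e^{-n\psi}\be\,,
\]
obtaining energy functions~$E^n$. The functions $t\mapsto e^{-n\psi(t)}(E^n_j-E^n_i)$ are monotone. By Helly's selection theorem, along a subsequence they all converge at every point, with limits in $[-\infty,\infty]$. Therefore
\[
\ga(\be_n(t)E^n)_i=\bigg(\sum_je^{-\be_n(t)(E^n_j-E^n_i)}\bigg)^{-1}
\]
converges for every $t$ to some~$\theta^t_i$, and $\theta$ has mean~$p$.

Condition (E1) passes to the limit, because $\be_n(s)/\be_n(t)=\be(s)/\be(t)$ within a layer. If $s\ll t$ and $\theta_j^t<\theta_i^t$, then $\be_n(t)(E_j^n-E_i^n)$ has a positive, possibly infinite, limit while $\be_n(s)/\be_n(t)\to\infty$. Hence $\theta_j^s=0$, which is~(E2).

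Thus $\theta_p$ exists, and it is unique by~\eqref{lip}. For $U=(0,1)$, this is the existence and uniqueness of $E^p$ in~\eqref{Ep}. The operation~\eqref{rule} clearly satisfies~(R1). Uniqueness gives (R2) and the identity $\theta_{p\bt p'}=\theta_p\otimes\theta_{p'}$, which yields~(R3). Axiom~(R4) follows from~\eqref{lip}.

The selection argument applies to any subsequence and the limit is unique, so the whole sequence $\ga(\be_nE^n)$ converges to $\theta_p$ in~$L^1$. Consequently $p\bt_{\mu_n}p'\to p\bt p'$, where $\mu_n$ is the law of~$\be_n$. This proves item~(i) for the rules~\eqref{rule}.

\subsubsection*{Step 3: The rule determines the profile}

For $x\in[\frac12,1]$ we define a nonincreasing function $\La_x:(0,1)\to[0,\infty]$ as follows. If $2x-1\notin U$, then $\La_x(t)$ is $\infty$ for $t\leq 2x-1$ and $0$ otherwise. If $2x-1$ lies in a layer $(a,b)$, then
\[
\La_x(t):=\begin{cases}\infty&\text{if }t\leq a\,,\\ c\,\be(t)&\text{if }a<t<b\,,\\ 0&\text{if }t\geq b\,,\end{cases}
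\]
where $c>0$ is the unique constant for which $\int_0^1\si(\La_x)\,dt=x$. We also put $\La_{1-x}:=-\La_x$. For every $x\in[0,1]$ one has
\begin{equation}\label{La}
\begin{aligned}
\La_x(s)&=\frac{\be(s)}{\be(t)}\La_x(t)&&\text{if $s,t$ lie in the same layer}\,,\\
\La_x(s)&=\infty&&\text{if $s\ll t$ and $\La_x(t)>0$}\,.
\end{aligned}
\end{equation}
Hence $(\si(\La_x),1-\si(\La_x))$ is the equilibrium family of $(x,1-x)$.

The moments $\int_0^1\si(\La_x)^Ndt$ are entries of $(x,1-x)^{\bt N}$. So the rule determines the law of $\La_x$ and, this function being monotone, it determines $\La_x$ almost everywhere. From these functions one reads off $U$ and, up to a factor on each layer,~$\be$. Equivalent profiles obviously give the same rule. In particular, $\bt_\mu$ determines $\mu$ up to a dilation.

A superstatistical rule satisfies the strict inequality in item~(ii), because $p_i>p_j$ means that $E^p_i<E^p_j$, and $p'_k>0$ means that $E^{p'}_k<\infty$. If instead there is a point $z\in(0,1)\backslash U$, then $p:=(\frac{1+z}2,\frac{1-z}2)$ satisfies $(p\bt p)_{12}=(p\bt p)_{22}=\frac{1-z}4$, so the inequality fails. This proves item~(ii) for the rules~\eqref{rule}.

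\subsubsection*{Step 4: Every rule comes from a profile}

Let $\bt$ be any composition rule. With the notation of Section~\ref{S.lemmas}, define
\[
U:=\big\{2x-1:\ \tfrac12\leq x\leq1\,,\ \PP(0<\la_x<\infty)>0\big\}\,.
\]
As $\la_x\geq0$ for $x\geq\frac12$, the last condition reads $\EE[(2\phi_x-1)(1-\phi_x)]>0$. Thus $U$ is an open subset of $(0,1)$. For $z\in[0,1]\backslash U$, the variable $\la_{(1+z)/2}$ is infinite on an event $C_z$ of probability~$z$ and vanishes elsewhere. By Lemma~\ref{L.two}(ii), these events increase with~$z$.

Suppose that $2x-1\in U$, and put $a:=\PP(\la_x=\infty)$ and $b:=\PP(\la_x>0)$. By Lemma~\ref{L.two}(iii), for each $c>0$ we have $c\la_x=\la_y$ with $y=\EE\si(c\la_x)$. As $c$ runs over $(0,\infty)$, the number $2y-1$ runs over $(a,b)$. The limits of $c\la_x$ as $c\to0$ and $c\to\infty$ also belong to~$\cL$, which shows that $a,b\notin U$ and
\[
C_a=\{\la_x=\infty\}\,,\qquad C_b=\{\la_x>0\}\,.
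\]
So $(a,b)$ is the layer that contains $2x-1$, and all the $\la_y$ with $2y-1\in(a,b)$ are multiples of~$\la_x$. We choose one such $x$ for each layer and define $\be$ on $(a,b)$ as the nonincreasing rearrangement of the restriction of $\la_x$ to $C_b\backslash C_a$. This gives a profile, and with it the functions $\La_x$ of Step~3.

Any finitely many of the $\la_x$ have the same joint law as the corresponding $\La_x$ under Lebesgue measure. It suffices to check this for $x\geq\frac12$. Take points $0=z_0<\dots<z_m=1$ outside $U$ that include, for each of the chosen~$x$, either $2x-1$ or both endpoints of its layer. The events $C_{z_k}\backslash C_{z_{k-1}}$ form a partition and have probabilities $z_k-z_{k-1}$. On such an event $\la_x$ is identically $0$ or $\infty$, and $\La_x$ takes the same value on $(z_{k-1},z_k)$, unless this interval is the layer of $2x-1$. The $\la_x$ in this last situation are multiples of a single random variable, and the $\La_x$ are the same multiples of its rearrangement.

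Now let $p\in\cP_W$. By Lemma~\ref{L.two}(i) there are numbers $x_{ij}$, with $x_{ii}=\frac12$, such that $\xi_p(i)=(\xi_p(i)+\xi_p(j))\,\si(\la_{x_{ij}})$. These relations imply that
\[
\xi_p(i)=\bigg(\sum_je^{-\la_{x_{ij}}}\bigg)^{-1}\,.
\]
Indeed, where $\xi_p(i)>0$ the $j$th term is $\xi_p(j)/\xi_p(i)$, and where $\xi_p(i)=0$ any $j$ with $\xi_p(j)>0$ contributes an infinite term. Let us write $\La_{ij}:=\La_{x_{ij}}$ and define $\theta_i^t:=(\sum_je^{-\La_{ij}(t)})^{-1}$. By the equality of joint laws, $\theta$ has mean~$p$, and for $t$ in a set of full measure $\theta^t$ is a probability vector satisfying
\begin{equation}\label{pair}
\theta_i^t=(\theta_i^t+\theta_j^t)\,\si(\La_{ij}(t))\,.
\end{equation}
For the same reason, if $\theta'$ is constructed in this way from $p'$, then
\[
\int_0^1\theta^t\otimes\theta'^{\,t}\,dt=\EE[\xi_p\otimes\xi_{p'}]=p\bt p'\,.
\]

It only remains to see that $\theta$ is an equilibrium family on this set of full measure. Let $i$ be a most probable state of~$\theta^t$. By~\eqref{pair}, $\theta_j^t/\theta_i^t=e^{-\La_{ij}(t)}$ and $\La_{ij}(t)\geq0$ for all~$j$. If $s$ and $t$ lie in the same layer, \eqref{La} gives $\La_{ij}(s)\geq0$ for all~$j$. Hence $\theta_i^s>0$ and
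\[
\theta^s_j/\theta^s_i=e^{-\La_{ij}(s)}=(\theta^t_j/\theta^t_i)^{\be(s)/\be(t)}\,,
\]
which is~(E1). If $s\ll t$ and $\theta_j^t<\theta_i^t$, then $\La_{ij}(s)=\infty$ by~\eqref{La}, so $\theta_j^s=0$ by~\eqref{pair}. This is~(E2), and Theorem~\ref{T.rules} is proved.

\section{Proof of Theorem~\ref{T.trace}}
\label{S.trace}

Sufficiency follows from the usual composition law $x+y+(1-q)xy$ of~$S_q$. To prove necessity we can assume that $g$ is the identity and, subtracting a linear function from~$h$, that $h(1)=0$.

\subsubsection*{Step 1: The entropy is that of Tsallis}

The constant family $u_m$ is an equilibrium family for any profile, so $p\bt u_m=p\otimes u_m$ by Theorem~\ref{T.rules}. Setting $h_m(y):=m\,h(y/m)$, we infer that $\sum_ih_m(p_i)$ is a function of $\sum_ih(p_i)$. The rest of this step is a variant of the arguments in~\cite{ET,BB}, which we include because our hypotheses on $h$ are different.

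For $0<s<1$, the map $y\mapsto h(y)+h(s-y)-h(s)$ is an increasing homeomorphism of $[0,s/2]$ onto an interval $[0,d_s]$ with $d_s>0$. We can thus define a continuous, strictly increasing function $\chi_s$ on $[0,d_s]$, with $\chi_s(0)=0$, by
\[
h_m(y)+h_m(s-y)-h_m(s)=\chi_s\big(h(y)+h(s-y)-h(s)\big)\,.
\]
If $s+s'\leq1$, the distributions $(y,s-y,y',s'-y',1-s-s')$ show that $\chi_s(v)+\chi_{s'}(v')$ depends only on $v+v'$. Hence $\chi_s(v+\de)-\chi_s(v)=\chi_{s'}(\de)$ whenever these terms are defined, and likewise with $s$ and $s'$ interchanged. So $\chi_s$ and $\chi_{s'}$ are linear with the same slope. This slope $A_m>0$ is independent of~$s$, since any two values of $s$ can be compared with one small~$s'$. It follows that $h_m-A_mh$ is additive and continuous, and therefore linear.

The function $\ell(y):=h(y)/y$ is strictly decreasing on $(0,1]$ and vanishes at~$1$, and what we have just proved is that
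\[
\ell(y/m)=A_m\ell(y)+\ell(1/m)\,.
\]
Computing $\ell(1/(mn))$ in two ways, we find a constant $\al$ such that $A_m=1+\al\,\ell(1/m)$ for all~$m$. As $A_m>0$ and $\ell$ is monotone, $1+\al\ell$ is positive. Put $k:=\al^{-1}\ln(1+\al\ell)$, or $k:=\ell$ if $\al=0$. Then $k$ is continuous and strictly decreasing, and
\[
k(y/m)=k(y)+k(1/m)\,.
\]
Comparing the powers of $m$ with those of~$2$ gives $k(1/m)=c\ln m$ with $c>0$. Hence $k(y)=-c\ln y$, first for rational $y$ and then for all~$y$. This means that $h=c\,f_q$ with $q=1-\al c$, and $q>0$ because $h(y)\to0$ as $y\to0$.

\subsubsection*{Step 2: The rule is the tensor product}

By Step~1, $S$ is a strictly increasing function of the R\'enyi entropy $R_q(p):=\frac1{1-q}\ln\sum_ip_i^q$, where $R_1:=\SBG$. Choose $x\in(\frac12,1)$ so that $p:=(x,1-x)$ has $R_q(p)=\ln\frac32$. Then $p\bt u_2=p\otimes u_2$ and $u_3$ have the same entropy. By composability, so do their $N$-fold compositions, which up to relabeling are $p^{\bt N}\otimes u_{2^N}$ and $u_{3^N}$. Therefore
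\begin{equation}\label{RN}
R_q(p^{\bt N})=NR_q(p)\qquad\text{for all }N\,.
\end{equation}
The equilibrium family of $p$ is $(\phi,1-\phi)$, where $\phi:=\si(\La_x)\geq\frac12$ has mean~$x$. We claim that $\phi$ is constant almost everywhere.

Suppose first that $q\geq1$. If $v$ is the variance of~$\phi$, then
\[
p\bt p=p\otimes p+v\,(1,-1,-1,1)\,.
\]
The derivative of $S_q$ at $p\otimes p$ in the direction $(1,-1,-1,1)$ is zero for $q=1$, and equals $-\frac q{q-1}(x^{q-1}-(1-x)^{q-1})^2<0$ for $q>1$. By strict concavity, $S_q(p\bt p)<S_q(p\otimes p)$ unless $v=0$. So $v=0$ by~\eqref{RN}.

If $q<1$, then~\eqref{RN} and Jensen's inequality, applied to each entry of $p^{\bt N}$, give
\[
\big(x^q+(1-x)^q\big)^N\geq\int_0^1\big(\phi^q+(1-\phi)^q\big)^N\,dt\,.
\]
Letting $N\to\infty$, we get $\phi^q+(1-\phi)^q\leq x^q+(1-x)^q$ almost everywhere. Since $\phi\geq\frac12$, this means that $\phi\geq x$, and so $\phi=x$.

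In both cases $\La_x$ is almost everywhere equal to a finite positive constant. By its definition, $U=(0,1)$ and $\be$ is constant, so $\bt$ is the tensor product. Theorem~\ref{T.trace} follows.

\section{Proof of Theorem~\ref{T.maxent}}
\label{S.maxent}

We prove sufficiency in the first step and necessity in the other three. Given two energy functions, we write $(E\oplus E')_{ij}:=E_i+E'_j$, so that $E^{p\bt_\mu p'}=E^p\oplus E^{p'}$.

\subsubsection*{Step 1: Properties of $S_\mu$}

For an arbitrary probability measure $\mu$ on $(0,\infty)$ and $p\in\cP_W$, set
\[
I_\mu(p):=\int\frac1\be\big[\ln W-\SBG(\ga(\be E^p))\big]\,d\mu(\be)\in[0,\infty]\,.
\]
If $p$ has full support, Gibbs' inequality states that
\[
\SBG(r)-\SBG(\ga(\be E^p))\leq\be\,\langle E^p,r-\ga(\be E^p)\rangle\,,
\]
with equality only for $r=\ga(\be E^p)$. The choice $r=u_W$ shows that $I_\mu(p)$ is finite. The choice $r=\ga(\be E^{p'})$ shows that
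\begin{equation}\label{super}
I_\mu(p)-I_\mu(p')\leq\langle E^p,p'-p\rangle\,,
\end{equation}
with equality only for $p'=p$.

Assume now that $\int\be^{-1}d\mu=1$, so that $S_\mu=\ln W-I_\mu$. This function is clearly symmetric, expansible and additive under~$\bt_\mu$. It is continuous by~\eqref{lip} and dominated convergence. By expansibility, \eqref{super} gives
\[
S_\mu(p')<S_\mu(p)+\langle E^p,p'-p\rangle
\]
for any $p$ and any $p'\neq p$ whose support lies in that of~$p$, the pairing being taken over the support of~$p$. Hence $S_\mu$ is strictly concave.

Every $r\in\Pi(p,p')$ is supported in the support of $p\bt_\mu p'$, and $\langle E^p\oplus E^{p'},r\rangle$ is the same for all such~$r$. The last inequality then shows that the maximum of $S_\mu$ on $\Pi(p,p')$ is attained at $p\bt_\mu p'$, where it equals $S_\mu(p)+S_\mu(p')$. So $G\circ S_\mu$ satisfies the hypotheses of the theorem and~\eqref{maxent}, with the stated~$\Phi$. It determines $\bt_\mu$, hence $\mu$ by Theorem~\ref{T.rules} and the normalization, and hence~$G$, since the range of $S_\mu$ is $[0,\infty)$.

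\subsubsection*{Step 2: The maximum entropy coupling is a composition rule}

From now on $S$ is as in the statement and satisfies~\eqref{maxent}. Let $p\bt p'$ be the unique maximizer of $S$ on $\Pi(p,p')$. This operation is commutative and satisfies (R1) and~(R2).

To check~(R4), let $p_n\to p$ and $p'_n\to p'$. There are positive $\ep_n\to0$ such that $v_n:=p_n-(1-\ep_n)p$ and $v'_n:=p'_n-(1-\ep_n)p'$ have nonnegative entries. Every $r\in\Pi(p,p')$ is then the limit of $(1-\ep_n)r+\ep_n^{-1}v_n\otimes v'_n\in\Pi(p_n,p'_n)$. So every limit point of $p_n\bt p'_n$ maximizes $S$ on $\Pi(p,p')$, and must be $p\bt p'$.

Next we show that $\Phi$ is strictly increasing in each variable. For fixed~$p'$, the function $M(p):=S(p\bt p')$ is symmetric and continuous. It is also strictly quasiconcave, since a convex combination of couplings is a coupling of the convex combinations of the marginals. Like~$S$, it therefore has its unique maximum on $\cP_W$ at~$u_W$, and it increases strictly along each segment that ends at~$u_W$. Suppose that $S(p)<S(\tilde p)$. By expansibility we can take $p,\tilde p\in\cP_W$, and there is a point $\hat p\neq p$ on the segment from $p$ to $u_W$ with $S(\hat p)=S(\tilde p)$. Then $M(\tilde p)=M(\hat p)>M(p)$, as we wanted.

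If $r$ has marginals $p,p',p''$, and $r_{12}$ is its marginal on the first two factors, then
\[
S(r)\leq\Phi(S(r_{12}),S(p''))\leq\Phi(S(p\bt p'),S(p''))=S((p\bt p')\bt p'')\,.
\]
Thus $(p\bt p')\bt p''$ is the unique maximizer of $S$ with these three marginals, and so is $p\bt(p'\bt p'')$. Hence $\bt$ is a composition rule. By induction, $p^1\bt\cdots\bt p^N$ maximizes $S$ among the distributions with marginals $p^1,\dots,p^N$.

The range $J$ of $S$ is the union of the intervals $S(\cP_W)=[S(u_1),S(u_W)]$, whose right endpoints increase strictly. By compactness of $\cP_W$ and~(R4), $\Phi$ is continuous on each square $S(\cP_W)^2$, and therefore on~$J^2$. We now use Acz\'el's theorem~\cite{Ac,CP}: a continuous, associative and cancellative operation on a nondegenerate real interval has the form $G(G^{-1}(x)+G^{-1}(y))$, where $G$ is a homeomorphism from another real interval onto the given one. We can take $G$ increasing. Then $L:=G^{-1}\circ S$ has all the properties assumed of~$S$, and moreover
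\[
L(p\bt p')=L(p)+L(p')\,,\qquad L(u_1)=0\,.
\]

\subsubsection*{Step 3: The rule is superstatistical}

Let us say that $E\in\RR^X$ \emph{supports} $p\in\cP(X)$ if
\[
\langle E,p'-p\rangle>0\qquad\text{for all $p'\in\cP(X)$ with }L(p')>L(p)\,.
\]
We will use three facts.

(a) \emph{A nonuniform $p$ with full support is supported by some nonconstant~$E$.} Indeed, one can separate $p$ from the nonempty open convex set of points of the open simplex where $L>L(p)$. The strict inequality extends to boundary points~$p'$ by considering $(p+p')/2$.

(b) \emph{If $E$ supports $p$ and $p_i>p_j$, then $E_i<E_j$.} This is because replacing $p_i$ and $p_j$ by their average strictly increases~$L$.

(c) \emph{If $E$ supports $p$, then $E^{\oplus N}$ supports $p^{\bt N}$.} Suppose that $L(r)>NL(p)$. Let $\bar r$ be the average of $r$ over the permutations of the $N$ factors, and let $p'$ be its one-factor marginal. Then $NL(p')\geq L(\bar r)\geq L(r)>NL(p)$, so $\langle E^{\oplus N},r-p^{\bt N}\rangle=N\langle E,p'-p\rangle>0$.

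Let $(U,\be)$ be the profile of~$\bt$, and suppose that there is a point $z\in(0,1)\backslash U$. Take $x:=\frac{1+z}2$ and $y\in(x,1)$. The function $\phi:=\si(\La_y)\geq\frac12$ equals $1$ on $(0,z]$, and on $(z,1)$ it is neither almost everywhere $\frac12$ nor almost everywhere~$1$. The equilibrium family of $p:=(x,1-x)\bt(y,1-y)$ is concentrated on the state $(1,1)$ for $t<z$, and equals $u_2\otimes(\phi,1-\phi)$ for $t>z$. In particular, $p$ has full support.

Consider the states $i:=(1,1)$, $j:=(2,1)$ and $k:=(1,2)$. We have $p_i-p_j=z>0$ and
\[
(p^{\bt N})_{j\dots jj}-(p^{\bt N})_{i\dots ik}=2^{-N}\int_z^1\phi^{N-1}(2\phi-1)\,dt>0\,.
\]
By (a)--(c), there is $E$ such that $E_i<E_j$ and $NE_j<(N-1)E_i+E_k$ for all~$N$, which is impossible. Hence $U=(0,1)$ and $\bt=\bt_\mu$ for some probability measure~$\mu$.

Now let $p$ be any nonuniform distribution with full support, and let $E$ be as in~(a). A state of $p^{\bt N}$ is strictly more probable than another if its energy $(E^p)^{\oplus N}$ is strictly smaller. Every integer vector $n$ with zero sum is the difference of the occupation numbers of two such states, for a suitable~$N$. So (b) and~(c) show that $\langle E^p,n\rangle<0$ implies $\langle E,n\rangle<0$. As the directions of these vectors are dense among the vectors with zero sum, $E$ is a positive multiple of $E^p$ plus a constant. We conclude that $E^p$ supports~$p$ for every $p$ with full support, the uniform case being trivial.

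\subsubsection*{Step 4: The form of the entropy}

We compare the changes of energy and entropy of different systems by composing them, much as entropy scales are calibrated in~\cite{LY}. Let $V\subset\RR^2$ be the set of vectors
\[
(e,l)=\big(\langle E^p,p'-p\rangle,\ L(p')-L(p)\big)\,,
\]
where $p$ and $p'$ have full support on the same, arbitrary, finite set. The vector of the pair $(p\bt r,p'\bt r')$ is the sum of those of $(p,p')$ and $(r,r')$, so $V$ is closed under addition. By Step~3, $V$ does not meet the open quadrant $\{e<0,\ l>0\}$. Neither does the convex cone that it generates, as one sees by approximating the coefficients by rational numbers and clearing denominators.

By separation there are $c,d\geq0$, not both zero, such that $dl\leq ce$ on~$V$. Since $V$ contains vectors with $e<0$ and vectors with $l>0$, both constants are positive. Taking $d=1$, we arrive at
\[
L(p')-L(p)\leq c\,\langle E^p,p'-p\rangle\,.
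\]
Together with~\eqref{super}, this says that on each open simplex $L$ and $-cI_\mu$ are finite concave functions with a common supergradient at every point. Along any segment they then have the same derivative almost everywhere, so they differ by a constant:
\[
L(p)=L(u_W)-c\,I_\mu(p)\,.
\]

Let us take $E^p=(0,R,\dots,R)$ and send $R\to\infty$. Then $p\to(1,0,\dots,0)$, so $L(p)\to0$, while $\SBG(\ga(\be E^p))$ decreases to zero for each~$\be$. By monotone convergence,
\[
L(u_W)=c\ln W\int\be^{-1}\,d\mu(\be)\,.
\]
The integral is therefore finite, and $L(p)=c\int\be^{-1}\SBG(\ga(\be E^p))\,d\mu$. After a dilation of~$\mu$ that normalizes $\int\be^{-1}d\mu$ to~$1$, this says that $L$ is a positive multiple of $S_\mu$ on the open simplices, and by continuity on the closed ones. Absorbing the factor in~$G$ completes the proof of Theorem~\ref{T.maxent}.

\section{The cases of quantum systems and of other composable entropies}
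\label{S.remarks}

We close with two observations. The first is that quantum mechanics offers no further rules. A \emph{quantum composition rule} is defined by (R1)--(R4), with density matrices on finite-dimensional Hilbert spaces in place of distributions, partial traces in place of marginals and unitary maps in place of bijections.

\begin{proposition}
The quantum composition rules are exactly the maps
\[
\rho\bt\rho'=\sum_{i,j}(p\bt p')_{ij}\,P_i\otimes P'_j\,,
\]
where $\rho=\sum_ip_iP_i$ and $\rho'=\sum_jp'_jP'_j$ are spectral decompositions into rank-one projections and $p\bt p'$ is one of the rules of Theorem~\ref{T.rules}. In particular, $\rho\bt\rho'$ is never entangled.
\end{proposition}

\begin{proof}
By~(R2), $\rho\bt\rho'$ commutes with $V\otimes V'$ whenever the unitaries $V$ and $V'$ are diagonal in the chosen eigenbases. These operators span all the operators that are diagonal in the product basis, so $\rho\bt\rho'$ is diagonal too. Hence the restriction of the rule to diagonal matrices is a classical composition rule, and by~(R2) it determines the quantum one.

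Conversely, a classical rule has equal rows $i$ and $k$ whenever $p_i=p_k$, and similarly for columns. The formula is therefore independent of the choice of eigenbases, and it inherits (R1)--(R3). Continuity follows by passing to subsequences along which the eigenvalues and the eigenbases converge.
\end{proof}

The second observation is that the obstruction in Theorem~\ref{T.trace} comes from the form~\eqref{gh} and not from the rules. For any composition rule, the function
\[
p\mapsto\int_0^1\SBG(\theta_p^t)\,dt
\]
is expansible, maximal at the uniform distribution, continuous by~\eqref{lip}, and additive because $\theta_{p\bt p'}=\theta_p\otimes\theta_{p'}$.

For a superstatistical rule one can say more. The map $T(p):=\ga(E^p)$ is a homeomorphism of each simplex, being the inverse of the continuous bijection $r\mapsto\int\ga(-\be\ln r)\,d\mu(\be)$. It fixes the uniform distribution, commutes with relabelings and with the addition of null states, and satisfies $T(p\bt_\mu p')=T(p)\otimes T(p')$. The entropies that satisfy the first three Shannon--Khinchin axioms and are composable under $\bt_\mu$ are therefore exactly the functions $S\circ T$, where $S$ satisfies these axioms and is composable in the usual sense.

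\end{document}
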